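\documentclass[letterpaper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\F}{\mathsf{F}}
\newcommand{\Fbar}{\overline{\mathsf{F}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\softoh}[1]{\widetilde{O}\!\left(#1\right)}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\isolate}{\texttt{Isolate}}
\newcommand{\patternec}{\texttt{PatternEC}}
\DeclareMathOperator{\supp}{supp}
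\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DontPrintSemicolon

\title{The algebraic cost of correcting and locating errors\\
in matrix multiplication and inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For every pattern of error locations, we determine the number of
  operations that an algebraic algorithm needs to correct a product of
  dense $n\times n$ matrices over an infinite field, up to a factor
  $n^{o(1)}$. It is the cost of reading the input plus the cost of one
  rectangular product, whose shape depends only on the number of errors in
  each row and column. A randomized algorithm attains this without knowing
  the pattern, and knowing the pattern does not reduce the second term.
  In particular, any $n^{2-o(1)}$ errors, wherever they lie, take
  $n^{\omega-o(1)}$ operations to correct. The same is true for a matrix
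  inverse.

  For the inverse we prove more. Corrupt any constant fraction of its
  entries at random, drawing all values from an exponentially large set, in
  zero or exponentially large characteristic. Then an algebraic algorithm
  needs $n^{\omega-o(1)}$ operations to name even one wrong entry noticeably
  better than by guessing. For a product this task takes linear time.
  The lower bounds hold for randomized computation trees and use no
  hardness assumption.
\end{abstract}

\section{Introduction}

A matrix that comes back from an unreliable machine is often mostly right.
One hopes that the many correct entries make the remaining ones cheap to
repair.

For a product or an inverse, the test of \citet{Fre79} decides in linear
time whether there is anything to repair. \citet{GLL+17} showed how to
correct a product given nothing but the factors and the faulty result.
\citet{Roc18} brought fast matrix multiplication into this model and
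extended it to the inverse.

Two features of Roche's running times call for an explanation. First, they
depend on \emph{where} the errors are: errors packed into a square submatrix
cost less than the same number spread over the whole matrix. Second, the
inverse costs more than the product, although the two problems are
equivalent when solved from scratch. One would like to know how much of this
belongs to the problems and how much to the algorithms.

The only earlier lower bound argument for correction that we know of hides a
smaller instance inside a full block of wrong entries. This says little
about scattered errors. If each entry is wrong with probability $1/100$,
then almost surely no full block has both sides longer than $O(\log n)$, and
the other 99\% of the entries might conceivably be of great help.

Here we prove a lower bound for every pattern of errors, and show that for
products it is always tight. We then show that the inverse is harder in a
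basic way: finding a single wrong entry already costs as much as matrix
multiplication.

\subsection{Our results}

Let $\omega$ be the exponent of matrix multiplication over the field $\F$,
and let $\omega(x,y,z)$ be the exponent for the product of an
$n^x\times n^y$ matrix and an $n^y\times n^z$ matrix. For real $a,b\ge 1$,
write
\[
  \mu(a,b)=n^{\omega(\log_n a,\,1,\,\log_n b)}
\]
for the asymptotic cost of an $a\times n$ by $n\times b$ product.

\paragraph{Matrix multiplication with errors}
The input is $A,B,C\in\F^{n\times n}$ and the output is $E=C-AB$. The
\emph{error pattern} $P$ is the set of positions where $E$ is nonzero.
If $P$ has $k\ge1$ positions, we define
\begin{equation}\label{eq:phi}
  \Phi(P)=\max\Bigl\{\mu(\sqrt k,\sqrt k),\ \max_{(a,b)}\mu(a,b)\Bigr\}.
\end{equation}
The inner maximum runs over the integers $1\le a\le b$ such that $P$ has $a$
rows, or $a$ columns, with at least $b$ positions in each. This quantity
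governs the cost of correction from both sides.
\begin{itemize}
\item For each fixed $\eta>0$, Algorithm~\ref{alg:main} finds $E$ with high
  probability in $\softoh{t+n^\eta\,\Phi(P)}$ operations, where $t$ counts
  the nonzero entries of the input. It is told nothing about $P$
  (Theorem~\ref{thm:upper}).
\item Over an infinite field, every algebraic algorithm that corrects the
  errors with pattern $P$ needs at least $\Phi(P)/(2+2\ln n)$ operations,
  even if it is designed for that one pattern (Theorem~\ref{thm:lower}).
\end{itemize}
So for dense inputs the complexity is $n^2+\Phi(P)$ on each pattern
separately, up to a factor $n^{o(1)}$. Most of the novelty is in the lower
bound.

\begin{table}[b]
\centering
\begin{tabular}{c|c|c|c}
  Pattern & Exponent of $\Phi$ & Known to be at most & At most 2 for\\
  \hline &&&\\[-9pt]
  Square block, or random
    & $\omega(\kappa/2,1,\kappa/2)$ & $(1+\kappa/4)^2$
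    & $\kappa\le1.656$\\[2pt]
  \hline &&&\\[-9pt]
  Full rows
    & $\omega(\kappa-1,1,1)$
    & $\kappa+\frac1{4\kappa-4}$ \ $(\kappa\ge\frac32)$
    & $\kappa\le1.5$
\end{tabular}
\caption{The cheapest and the most expensive patterns of $k=n^\kappa$ errors
in a product, for $1\le\kappa\le2$. The last two columns use
\citet[Theorem~1.2]{ABZ26}.}
\label{tab:mul}
\end{table}

Table~\ref{tab:mul} shows the two extremes. Up to logarithmic factors, no
pattern is cheaper than a square block of the same size, and a random
pattern costs the same as that block. What makes a pattern more expensive is
the concentration of errors in a few rows or columns. Since
$\Phi(P)\ge(k/n^2)\,n^\omega$, any constant fraction of errors is nearly as
expensive as recomputation.

\paragraph{Matrix inverse with errors}
Now the input is $A,B\in\F^{n\times n}$ with $A$ invertible, and the output
is $E=A^{-1}-B$. Over an infinite field, an algebraic algorithm for this
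problem also needs $\Omega(n^2+\Phi(P)/\log n)$ operations on every pattern
$P$ (Corollary~\ref{cor:all}).

Our second main result concerns the much weaker task of \emph{locating} one
error. In a product this takes linear time: find a wrong row by Freivalds'
test and recompute it. In an inverse, a wrong row can still be found in
linear time \citep{Roc18}. The difficulty is to pass from the row to an
entry.

Suppose that $A$ is random and that each entry of $A^{-1}$ is corrupted
independently with probability $p$. Let all values be drawn from an
exponentially large subset of a field whose characteristic is zero or
exponentially large. Theorem~\ref{thm:random} shows that an algebraic
algorithm with fewer than
\[
  \frac1{18}\left\lfloor\frac{pn}{51\ln n}\right\rfloor^{\omega}
\]
operations almost always takes branches that do not depend on the pattern at
all. If it names a position, that entry is wrong with probability at most
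$p+2/n^2$. For constant $p$, the bound matches the cost of inverting $A$ up
to a factor $n^{o(1)}$.

A worst-case version holds in characteristic zero for every fixed $B$, even
over $\RR$ with comparisons. With $B=0$, it says that finding one nonzero
entry of $A^{-1}$ takes $\Omega((n/\log n)^\omega)$ operations. So does
estimating the number of nonzero entries within a constant factor
(Corollary~\ref{cor:locate}).

These results concern many errors. They do not decide whether about $n$
scattered errors in an inverse can be corrected faster than in the
$n^{\omega+o(1)}$ time of Roche's algorithm.

\paragraph{Domains}
Our algorithm works over every field. The lower bounds count field
operations and tests in randomized computation trees, and say nothing about
bit complexity. Some restriction on the field is unavoidable in this model,
because over a fixed finite field a tree can identify its input with
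$O(n^2)$ tests. Over $\RR$, the hard inputs for locating an error are nearly
singular, with no bound on their condition number.

All lower bounds refer to the true exponents of matrix multiplication,
whatever they are. If $\omega=2$, then every problem in this paper takes
$n^{2+o(1)}$ operations.

\subsection{Related work}

Correcting a product is equivalent to multiplying matrices whose product is
sparse \citep{Kun18}. For dense inputs and the worst pattern of $k\ge n$
errors, the cost is $\mu(k/n,n)\,n^{o(1)}$, and the pattern of full rows
shows that this is optimal \citep{ABFK24,BGGW25}. See \citet{Gra26} for
deterministic algorithms. \citet{DHPR19} carry error correction over to LU
factorization.

Hashing the entries of a product into buckets goes back to \citet{Pag13}.
\citet{JS15} compress both rows and columns. When the nonzero entries are
balanced among rows and columns, they obtain
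$\softoh{t+nk^{(\omega-1)/2}}$, the cost of a $\sqrt k\times n\times\sqrt k$
product computed in square blocks. The upper bound in the first line of
Table~\ref{tab:mul} is therefore essentially theirs. Our algorithm combines
such compressions of all shapes so as to meet the lower bound on every
pattern. A guarantee of this kind is called universal optimality in the
study of graph algorithms \citep{HWZ21}.

The partial matrix multiplication theorem of \citet{Sch81} implies lower
bounds for computing a prescribed set of entries of a product. In our
problem all other entries are supplied for free, and the work lies in
showing that they do not help. Degenerating a subspace of matrices to a
Young diagram is an idea from border rank lower bounds \citep{LM18}.

\citet{BKL91} proved that several tasks in linear algebra are as hard as
matrix multiplication for computation trees. Our result on locating errors
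rests on a theorem of \citet{And22}, building on \citet{AF22}, that cheap
polynomials cannot vanish on all matrices of low rank. We connect it to
noisy inverses through tools from rigidity theory. These are the stress
matrices of matrix completion \citep{SC10}, their persistence under
perturbation \citep{CW10}, and partitions with connected blocks
\citep{KLM23}.

The numerical values in Table~\ref{tab:mul} come from the bound
$\omega\le9/4$ of \citet{Ope26} and its extensions to rectangular products
and all fields \citep{Uzn26,ABZ26}. None of our proofs depends on them.

\section{Overview}

\paragraph{Multiplication with errors}
Hashing the rows of $E$ into $a$ classes and its columns into $b$ classes
costs one $a\times n\times b$ product, and reveals the errors that are alone
in their buckets. Section~\ref{sec:hash} shows that some shape of cost about
$\Phi(P)$ always isolates a good share of the remaining errors.
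Section~\ref{sec:mul} tries all shapes under a doubling budget.

The lower bound in Section~\ref{sec:lower} has three steps:
\begin{enumerate}[noitemsep]
\item Expand a correction algorithm to second order around one input. This
  gives a bilinear algorithm for $\Lambda(XY)$, where $\Lambda$ is a linear
  map that is injective on the matrices supported on $P$.
\item Using changes of basis and limits, turn $\Lambda$ into the projection
  onto a Young diagram of entries.
\item Find a large rectangle in the diagram, and compare it with the shapes
  in \eqref{eq:phi} by convexity.
\end{enumerate}
Thus the full block that is missing from the pattern is found in the
algorithm.

\paragraph{Inverse with errors}
Fix $B$ and $P$, and consider the matrices $A=(B+E)^{-1}$ as $E$ ranges over
the matrices supported on $P$. When $E$ tends to infinity in a direction of
corank $r$, the matrix $A$ typically tends to a limit of rank $r$.
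Section~\ref{sec:limit} shows that for a random pattern, and $r$ of order
$pn/\log n$, \emph{almost every} matrix of rank $r$ is such a limit.

So the inputs belonging to all these different patterns accumulate at one
common point. By Andrews' theorem, no nontrivial test made by a fast
algorithm vanishes there. The algorithm therefore takes the same branches
for all the patterns, as we show in Section~\ref{sec:locate}.

\section{Notation and preliminaries}

Throughout, $n\ge3$, indices run over $[n]=\{0,\ldots,n-1\}$, and
$\softoh{\cdot}$ hides powers of $\log n$. The algebraic closure of $\F$ is
$\Fbar$. A \emph{pattern} is a subset $P\subseteq[n]\times[n]$. We write
$\supp M$ for the pattern of nonzero entries of $M$, $\#M$ for their number,
and $\F^P$ for the space of matrices with $\supp M\subseteq P$.

The \emph{tensor rank} of a bilinear map in $(X,Y)$ is the least number of
products $\ell(X)\ell'(Y)$ of linear forms whose span contains its
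coordinates. For a trilinear form it is the least number of products
$\ell(X)\ell'(Y)\ell''(Z)$ that sum to it. A tensor has \emph{border rank} at
most $\rho$ if it lies in the Zariski closure, over $\Fbar$, of the tensors
of rank at most $\rho$.

The next properties are standard; see \citet{LR83} and
\citet[Chapters 15 and 20]{BCS97}.

\begin{fact}\label{fact:mu}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\mu$ is symmetric and nondecreasing,
  $\mu(\lambda a,b)\le\lambda\mu(a,b)$ for $\lambda\ge1$, and
  $\max(ab,na,nb)\le\mu(a,b)\le nab$.
\item If $a\le a'\le b'$ and $ab=a'b'$, then $\mu(a',b')\le\mu(a,b)$.
\item The border rank of the $a\times n\times b$ product is at least
  $\mu(a,b)$, and that of the $m\times m\times m$ product is at least
  $m^\omega$.
\item For each fixed $\eta>0$, one algorithm computes all
  $a\times n\times b$ products with $a,b\le16n$ in
  $c(a,b)=O(n^\eta\mu(a,b))$ operations.
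\end{enumerate}
\end{fact}

Part (ii) holds because $\omega(x,1,z)$ is convex and symmetric in $x$ and
$z$. For (iv), round $\log_na$ and $\log_nb$ up to multiples of $\eta/4$, so
that finitely many bilinear algorithms suffice. We may assume
$c(a,b)\ge ab+na+nb$.

Parts (i) and (ii) justify Table~\ref{tab:mul}. Every pair in \eqref{eq:phi}
has $ab\le k$ and $a\le b\le n$, so
\[
  \mu(\sqrt k,\sqrt k)\le\Phi(P)\le\mu(\max(1,k/n),n).
\]
If no row or column has more than $\Delta$ positions, then
$\Phi(P)\le\max(1,\Delta/\sqrt k)\,\mu(\sqrt k,\sqrt k)$. For $k$ random
positions, $\Delta=O(k/n+\log n)$ with high probability, and
$k/n\le\sqrt k$.

\paragraph{Model}
One \emph{step} of a computation tree over $\F$ reads an input, loads a
constant, applies one of $+,-,\times,/$ to earlier values, or branches on
whether an earlier value is zero. Where stated, a tree over $\RR$ may also
branch on signs. Division by zero halts with failure. A leaf outputs a
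discrete label, such as an integer or a list of positions, together with
some of the computed values. An \emph{algebraic algorithm} is a discrete
probability distribution on trees. Work on indices is free, and the trees
may depend arbitrarily on $n$. An algorithm \emph{with $T$ steps} is one
whose trees are cut off at depth $T$.

We use two classical tools. The first is Borel's fixed point theorem
\citep[Theorem 10.4]{Bor91}: a connected solvable linear algebraic group
acting on a nonempty projective variety over $\Fbar$ has a fixed point. The
second is the truncation argument of \citet{Str73}.

\begin{lemma}\label{lem:trunc}
  Run a straight-line program with $s$ multiplications and divisions on
  affine linear forms, in a power series ring in which all its divisors are
  units.
  \begin{enumerate}[label=(\roman*),nosep]
  \item The quadratic parts of all its values lie in the span of $s$
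    products of two linear forms.
  \item If the variables form two groups, then the bilinear parts of all its
    values together have tensor rank at most $2s$.
  \item If the variables form three groups and there are no divisions, then
    the trilinear part of each value has tensor rank at most $6s$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let subscripts denote homogeneous parts. If $h=fg$, then
  $h_2=f_0g_2+f_2g_0+f_1g_1$. So a multiplication adds only $f_1g_1$ to the
  span. For a division $f=h/g$, solve the same equation for $f_2$. This
  proves (i). The bilinear part of a product of two linear forms is a sum of
  two products $\ell(X)\ell'(Y)$, which gives (ii).

  For (iii), apply (ii) to each pair of groups to get $6s$ products in all.
  By induction, every trilinear part is a sum of these products, each
  multiplied by a linear form in the remaining group.
\end{proof}

\section{Isolating errors by hashing}\label{sec:hash}

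Let $\hat E$ hold the errors found so far, and let $R=C-AB-\hat E$ be the
residual. Functions $g:[n]\to[a]$ and $h:[n]\to[b]$ divide the positions into
$ab$ \emph{buckets}. For $\uu,\vv\in\{0,1\}^n$, define the $a\times b$ matrix
\[
  \sigma(\uu,\vv)_{xy}=\sum_{g(i)=x,\ h(j)=y}u_i\,R_{ij}\,v_j .
\]
It equals $G(C-\hat E)H-(GA)(BH)$ for zero-one matrices $G,H$ with at most
one nonzero entry in each column of $G$ and each row of $H$. So it can be
computed in $O(t+\#\hat E+c(a,b))$ operations, where $t=\#A+\#B+\#C$.

Put $L=1+\floor{\log_2n}$. Let $\one$ be the all-ones vector, and for
$0\le s<L$ let $\mathbf{w}_s$ mark the indices whose $s$th binary digit is 1.

\begin{algorithm}[htbp]
  \caption{\isolate$(A,B,C,\hat E,a,b,\lambda)$}\label{alg:isolate}
  \KwIn{Matrices $A,B,C,\hat E$, a shape $(a,b)$, and a number of checks
    $\lambda$}
  \KwOut{A list of proposed entries $(i,j,z)$ of $R=C-AB-\hat E$}
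  \BlankLine
  Choose $g:[n]\to[a]$ and $h:[n]\to[b]$ uniformly at random\;
  Compute $\sigma(\one,\one)$, and $\sigma(\mathbf{w}_s,\one)$ and
    $\sigma(\one,\mathbf{w}_s)$ for all $s$\;
  Compute $\sigma(\uu,\vv)$ for $\lambda$ independent uniform pairs
    $\uu,\vv\in\{0,1\}^n$\;
  \ForEach{bucket $(x,y)$ with $z=\sigma(\one,\one)_{xy}\ne0$}{
    $i\gets\sum\{2^s:\sigma(\mathbf{w}_s,\one)_{xy}\ne0\}$ and
    $j\gets\sum\{2^s:\sigma(\one,\mathbf{w}_s)_{xy}\ne0\}$\;
    \If{$i,j<n$ and $\sigma(\uu,\vv)_{xy}=u_i\,z\,v_j$ for all $\lambda$
      pairs}{report $(i,j,z)$\;}
  }
\end{algorithm}

\begin{lemma}\label{lem:isolate}
  If a bucket contains exactly one nonzero entry of $R$, then \isolate{}
  reports that entry. Any other bucket produces a report with probability
  at most $(3/4)^\lambda$.
\end{lemma}
\begin{proof}
  The first claim is immediate from the definition of $\sigma$. For any
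  other bucket, restrict $R$ to the bucket and subtract $z$ at $(i,j)$. The
  result is a nonzero matrix $D$ that does not depend on the random pairs.
  We have $D\vv\ne0$ with probability at least $1/2$, and then
  $\uu^TD\vv\ne0$ with probability at least $1/2$. So each check rejects
  with probability at least $1/4$.
\end{proof}

Let $Q$ be a pattern with $q$ positions. Call a position of $Q$
\emph{exposed} for the shape $(a,b)$ if $q\le ab/4$, its row has at most
$b/4$ positions, and its column has at most $a/4$. Another position shares
its bucket with probability $1/b$ if it is in the same row, $1/a$ if it is
in the same column, and $1/(ab)$ otherwise. So an exposed position is alone
in its bucket with probability at least $1/4$. It stays exposed when other
positions are removed.

From now on, a \emph{shape} is a pair of powers of two, both at most $16n$.

\begin{lemma}\label{lem:shape}
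  For every pattern $Q$ with $q\ge1$ positions, there is a shape $(a,b)$
  with $\mu(a,b)\le1024L\,\Phi(Q)$ for which at least $q/(8L)$ positions are
  exposed.
\end{lemma}
\begin{proof}
  Call a row or column heavy if it has more than $2\sqrt q$ positions.
  Suppose first that at least $q/2$ positions lie in no heavy row or column.
  Let $a=b$ be the least power of two that is at least $8\sqrt q$. All those
  positions are exposed, and $\mu(a,b)\le256\,\mu(\sqrt q,\sqrt q)$.

  Otherwise we may assume, by symmetry, that the heavy rows contain at least
  $q/4$ positions. Then for some power of two $D$, the heavy rows whose
  number of positions lies in $[D,2D)$ contain at least $q/(4L)$ positions
  together. Let $\rho$ be the number of these rows. We have $D>\sqrt q$ and
  \[
    \frac{q}{8LD}\le\rho\le\frac qD<D .
  \]
  In particular $\mu(\rho,D)\le\Phi(Q)$.

  Fewer than $D/2$ columns have more than $2q/D$ positions, so at least half
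  of the positions in each of the $\rho$ rows avoid these columns. Let
  $b=8D$, and let $a$ be the least power of two that is at least $8q/D$.
  Then those positions are exposed. Finally
  $a<16q/D\le\min(16n,128L\rho)$, so $\mu(a,b)\le1024L\,\mu(\rho,D)$.
\end{proof}

\section{Multiplication with error correction algorithm}\label{sec:mul}

The shape of Lemma~\ref{lem:shape} is unknown, and it changes as errors are
removed. But there are only $O(\log^2n)$ shapes, so
Algorithm~\ref{alg:main} simply uses all those that fit within the current
budget.

\begin{algorithm}[htbp]
  \caption{\patternec$(A,B,C,\epsilon)$}\label{alg:main}
  \KwIn{Matrices $A,B,C\in\F^{n\times n}$ and a failure bound
    $0<\epsilon\le1/2$}
  \KwOut{$C-AB$, with probability at least $1-\epsilon$}
  \BlankLine
  $\hat E\gets0$\;
  $N\gets\ceil{32L\ln(2n^2/\epsilon)}$\;
  $\lambda\gets\ceil{c_0\ln(n/\epsilon)}$, for a large enough constant $c_0$\;
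  \For{$\beta=1,2,4,\ldots$, ending with the first $\beta\ge\max c(a,b)$}{
    \For{$N$ rounds}{
      \ForEach{shape $(a,b)$ with $c(a,b)\le\beta$}{
        Add the entries reported by
        \isolate$(A,B,C,\hat E,a,b,\lambda)$ to $\hat E$\;
      }
    }
    \If{$\uu^T(C-\hat E)\vv=(\uu^TA)(B\vv)$ for $\lambda$ random pairs
      $\uu,\vv\in\{0,1\}^n$}{\Return{$\hat E$}\;}
  }
  \Return{$\hat E$}\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
  Let $\F$ be any field and fix $\eta>0$. Suppose that $P=\supp(C-AB)$ is
  nonempty. With probability at least $1-\epsilon$,
  Algorithm~\ref{alg:main} returns $C-AB$ after
  \[
    \softoh{\bigl(t+n^\eta\,\Phi(P)\bigr)\log^2(1/\epsilon)}
  \]
  operations on field elements and indices.
\end{theorem}
\begin{proof}
  The algorithm examines $n^{O(1)}\log(1/\epsilon)$ buckets in all. By
  Lemma~\ref{lem:isolate} and the choice of $\lambda$, the probability of
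  any report from a bucket that does not contain exactly one nonzero entry,
  or of any early return with $\hat E\ne C-AB$, is at most $\epsilon/2$.
  So it is enough to analyze the process in which these events are
  suppressed. In that process the residual pattern $Q$ only shrinks, and
  $\Phi(Q)\le\Phi(P)$ by \eqref{eq:phi}.

  Consider the first budget $\beta$ that admits all shapes with
  $\mu(a,b)\le1024L\,\Phi(P)$. It satisfies
  $\beta=O(n^\eta L\,\Phi(P))$. At the start of a round with this budget,
  apply Lemma~\ref{lem:shape} to $Q$. When the resulting shape is tried,
  each of its exposed positions has either been removed already, or is
  removed with probability at least $1/4$. So each round multiplies the
  expected size of $Q$ by at most $1-1/(32L)$. After $N$ rounds this
  expectation is at most $\epsilon/2$. Once $Q$ is empty, the algorithm
  returns at its next check.

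  Up to that point it computes $\softoh{\log^2(1/\epsilon)}$ matrices
  $\sigma(\uu,\vv)$ and checks. Each costs $O(t+n+\#P+\beta)$ operations, and
  both $n$ and $\#P$ are at most $\Phi(P)$.
\end{proof}

\section{Lower bounds for every pattern}\label{sec:lower}

\subsection{Linear sketches of a product}

We first show that any $s$ independent linear measurements of a product cost
about as much as a rectangular block of $s$ entries, or more.

\begin{lemma}\label{lem:sketch}
  Let $m,m'\le n$, and let $\Lambda$ be a linear map on $\F^{m\times m'}$ of
  rank at least $s\ge1$. Let $\rho$ be the tensor rank of
  $(X,Y)\mapsto\Lambda(XY)$, where $X$ is $m\times n$ and $Y$ is
  $n\times m'$. Then
  \[
    \rho\ge\frac{\mu(x,s/x)}{1+\ln n}
  \]
  for $x=\sqrt s$, and also for $x=m$ if $m\le\sqrt s$.
\end{lemma}
\begin{proof}
  Work over $\Fbar$. The coordinates of $\Lambda(XY)$ span the forms
  $\tr(Z^TXY)$, where $Z$ ranges over a space $\mathcal L$ of $m\times m'$
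  matrices of dimension at least $s$. Replacing $\mathcal L$ by
  $G\mathcal LH^T$, with $G$ and $H$ invertible, is a change of variables in
  $X$ and $Y$, so it preserves the tensor rank.

  Take the closure of this orbit in the Grassmannian. On a standard chart,
  a subspace has a basis that depends polynomially on its coordinates. Hence
  every subspace in the closure defines a tensor of border rank at most
  $\rho$. By Borel's theorem, the closure contains a subspace
  $\mathcal L_0$ fixed by all invertible upper triangular $G$ and $H$.

  Diagonal $G$ and $H$ act on the matrix units by distinct characters, so
  $\mathcal L_0$ is spanned by matrix units. Elementary triangular matrices
  show that their positions are closed under moving up and moving left.
  They form a Young diagram with row lengths
  $\ell_1\ge\cdots\ge\ell_m$ and $\sum_i\ell_i\ge s$. Since
  $\sum_{i\le m}1/i\le1+\ln n$, some $i$ has $i\,\ell_i\ge s/(1+\ln n)$.
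  The diagram contains an $i\times\ell_i$ rectangle. Call its sides
  $a\le b$, and note that $a\le m$. By Fact~\ref{fact:mu}(iii),
  $\rho\ge\mu(a,b)$.

  If $a>x$, then $x=\sqrt s$ and $\mu(a,b)\ge\mu(x,x)$. If $a\le x$, then
  $s/a\le(1+\ln n)\,b$, and parts (i) and (ii) of Fact~\ref{fact:mu} give
  $(1+\ln n)\,\mu(a,b)\ge\mu(a,s/a)\ge\mu(x,s/x)$.
\end{proof}

\subsection{From correction to sketches}

Say that an algebraic algorithm \emph{corrects the pattern $P$} if, for some
$\delta>0$, it outputs $E$ with probability at least $\delta$ on every input
with $\supp E=P$. It may behave arbitrarily on all other inputs. In this
section, sign tests are allowed when $\F=\RR$.

\begin{theorem}\label{thm:lower}
  Let $\F$ be infinite and $P$ nonempty. An algebraic algorithm with $T$
  steps that corrects the pattern $P$ in a matrix product has
  \[
    T\ge\frac{\Phi(P)}{2(1+\ln n)} .
  \]
\end{theorem}
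\begin{proof}
  The inputs are $(A,B,AB+E)$, where the parameters $(A,B,E)$ range over a
  Zariski dense subset of an affine space. Choose finitely many trees of
  total probability more than $1-\delta$. Every input is solved along one of
  their finitely many paths. So a single path is followed, with the correct
  output, by a Zariski dense set of parameters.

  Delete the tests from this path. What remains is a straight-line program
  for a matrix $h(A,B,C)$ of rational functions. It can be executed at each
  input that follows the path; fix one such input $z_0=(A_0,B_0,C_0)$, with
  error matrix $E_0$. By density,
  \begin{equation}\label{eq:identity}
    h(A,B,AB+E)=E
  \end{equation}
  holds identically in $A$, $B$, and $E\in\F^P$.

  Expand $h(z_0+w)=E_0+h_1(w)+h_2(w)+\cdots$ into homogeneous parts, and put
  $\Lambda(W)=h_1(0,0,W)$. Varying only $E$ in \eqref{eq:identity} shows that
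  $\Lambda$ is the identity on $\F^P$. Next keep $E=E_0$ and put $A=A_0+X$
  and $B=B_0+Y$. The input becomes $z_0+w_1+w_2$, where
  \[
    w_1=(X,\ Y,\ XB_0+A_0Y),\qquad w_2=(0,\ 0,\ XY).
  \]
  The terms of degree two in \eqref{eq:identity} give
  \[
    h_2(w_1)=-h_1(w_2)=-\Lambda(XY).
  \]
  Now $w_1$ is linear in $X$ and $Y$, and $h_2(w_1)$ is the quadratic part of
  the output when the program is run on $z_0+w_1$. By
  Lemma~\ref{lem:trunc}, $\Lambda(XY)$ has tensor rank at most $2T$.

  The rank of $\Lambda$ is at least $k=\#P$, so Lemma~\ref{lem:sketch} gives
  $2T(1+\ln n)\ge\mu(\sqrt k,\sqrt k)$. Suppose that $P$ has $a$ rows with at
  least $b\ge a$ positions each. Set the other rows of $X$ to zero. On
  matrices supported in these $a$ rows, $\Lambda$ has rank at least $ab$. The
  lemma with $m=a$ and $s=ab$ gives $2T(1+\ln n)\ge\mu(a,b)$. Columns are
  handled by transposition.
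\end{proof}

For the inverse, the second-order term is a square. We cut a product out of
it at the price of a constant factor.

\begin{theorem}\label{thm:invlower}
  Let $\F$ be infinite and $\Phi(P)>2n^2$. An algebraic algorithm with $T$
  steps that corrects the pattern $P$ in a matrix inverse has
  $T\ge\Phi(P)/(16(1+\ln n))$.
\end{theorem}
\begin{proof}
  As before, we get a straight-line program with $h(A,A^{-1}-E)=E$ for
  $E\in\F^P$, executable at some input $z_0=(A_0,B_0)$ of this form. The map
  $W\mapsto h_1(0,W)$ is injective on $\F^P$. Put $M=A_0^{-1}$ and
  $\Lambda(W)=h_1(0,WM)$. Right multiplication by $M$ is a bijection on the
  matrices supported in a given set of rows $J$. So on these matrices, the
  rank of $\Lambda$ is at least the number of positions of $P$ in the rows
  $J$.

  Keep the error fixed and put $A=A_0(I-X)$. Then
  $A^{-1}=(I+X+X^2+\cdots)M$, so the linear and quadratic parts of the input
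  are $w_1=(-A_0X,XM)$ and $w_2=(0,X^2M)$. Hence
  $h_2(w_1)=-\Lambda(X^2)$. By Lemma~\ref{lem:trunc}(i) and polarization,
  $\Lambda(XY+YX)$ has tensor rank at most $2T$.

  Let $X$ vanish outside the rows $J$, and let $Y$ vanish in the columns
  $J$. Then $YX=0$, and Lemma~\ref{lem:sketch} applies to the restriction
  $\Lambda_J$ of $\Lambda$ to the matrices supported on
  $J\times([n]\setminus J)$. It remains to choose $J$.

  Suppose $\Phi(P)=\mu(\sqrt k,\sqrt k)$. Then $k>2n$ by
  Fact~\ref{fact:mu}(i). Choose $k$ matrix units with independent images
  under $\Lambda$. More than $k/2$ of them are off the diagonal, and for a
  random $J$ each of those lies in $J\times([n]\setminus J)$ with probability
  $1/4$. So some $\Lambda_J$ has rank at least $\max(1,k/8)$, and
  $2T(1+\ln n)\ge\Phi(P)/8$.

  Otherwise, after transposing if necessary, $\Phi(P)=\mu(a,b)$ for $a$ rows
  with at least $b\ge a$ positions each. Here $ab>2n$, so $a\ge3$. Let $J$
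  consist of $m=\floor{a/2}$ of these rows. The rank of $\Lambda_J$ is at
  least $mb-m^2\ge mb/2\ge m^2$. Therefore
  $2T(1+\ln n)\ge\mu(m,b/2)\ge\Phi(P)/6$.
\end{proof}

\begin{cor}\label{cor:all}
  Let $\F$ be infinite. Consider an algebraic algorithm for either
  correction problem that is correct with probability at least $2/3$ on
  every input. If it gives the correct output within $T$ steps with
  probability at least $2/3$ on all inputs with a given nonempty pattern
  $P$, then $T=\Omega(n^2+\Phi(P)/\log n)$.
\end{cor}
\begin{proof}
  By the two theorems it suffices to show $T\ge n^2/3$. Otherwise, on a fixed
  input with pattern $P$, some entry of the claimed result is read in the
  first $T$ steps with probability less than $1/3$. Change that entry. The
  algorithm still returns the old error matrix with probability more than
  $1/3$, a contradiction.
\end{proof}

\section{Low-rank matrices as limits of inverses}\label{sec:limit}

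\subsection{Braced patterns}

Let $I$ be a set of rows and $J$ a set of columns. The block $I\times J$ of
$P$ is \emph{solid} if $P$ meets $I'\times J'$ for all nonempty
$I'\subseteq I$ and $J'\subseteq J$ with
\[
  \frac{\#I'}{\#I}+\frac{\#J'}{\#J}\ge1 .
\]
The pattern $P$ is \emph{$r$-braced} if the rows can be partitioned into
$I_1,\ldots,I_r$ and the columns into $J_1,\ldots,J_r$, with
$\#I_s=\#J_s\ge2$, so that all $r^2$ blocks $I_s\times J_u$ are solid.

\begin{lemma}\label{lem:random}
  Let $P$ contain each position independently with probability $p>0$. Put
  $m=\ceil{16(\ln n)/p}$ and $r=\floor{n/m}$. If $r\ge1$, then $P$ is
  $r$-braced with probability at least $1-n^{-2}$.
\end{lemma}
\begin{proof}
  Fix a partition of $[n]$ into $r$ classes of sizes between $m$ and $2m$,
  and use it for both rows and columns. A rectangle $I'\times J'$ as in the
  definition has $\#J'\ge\#J/2$ or $\#I'\ge\#I/2$.

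  In the first case let $s=\#I'$. Then $J'$ omits at most $2s$ elements of
  $J$, so there are at most $n^s(n+1)^{2s}\le n^{4s}$ such rectangles. The
  pattern misses each with probability at most $e^{-psm/2}\le n^{-8s}$.
  The sum over $s\ge1$ is at most $2n^{-4}$. The second case is symmetric,
  and there are at most $n^2/4$ blocks.
\end{proof}

The second part of the next lemma rests on a classical argument of
Frobenius.

\begin{lemma}\label{lem:solid}
  A solid block is connected as a bipartite graph on its rows and columns.
  A solid square block of order $m\ge2$ supports a matrix over $\Fbar$ of
  rank $m-1$ whose left and right kernel vectors have no zero entries.
\end{lemma}
\begin{proof}
  Every row and column of a solid block contains a position. So if the graph
  were disconnected, there would be partitions $I=I'\cup I''$ and
  $J=J'\cup J''$ into nonempty sets with no position in $I'\times J''$ or in
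  $I''\times J'$. The four relative sizes sum to 2, so one of these
  rectangles contradicts solidity.

  In the square case, place distinct indeterminates at the positions. By the
  Frobenius--K\"onig theorem, a minor of order $j$ vanishes identically only
  if it contains a zero rectangle whose sides sum to $j+1$. Hence the
  determinant and all minors of order $m-1$ are nonzero. In particular,
  every indeterminate occurs in the determinant.

  The determinant is homogeneous of degree one in each row and each column.
  In any factorization into two factors, each row and each column therefore
  belongs to just one factor. A row and a column that share an indeterminate
  belong to the same one. By connectedness the other factor is constant, so
  the determinant is irreducible.

  It divides no minor of order $m-1$, by degree. So by the Nullstellensatz it
  has a zero at which all those minors are nonzero. There the adjugate has
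  rank one and no zero entries, and its rows and columns are the kernel
  vectors.
\end{proof}

\subsection{Prescribing the limit}

\begin{lemma}\label{lem:limit}
  Let $\F$ be infinite and let $P$ be $r$-braced. There is a nonempty Zariski
  open set $\Omega_P$ of triples $(U,Z,V)$, with $U,V$ of size $n\times r$ and
  $Z$ of size $r\times r$, that has the following property. For every triple
  in $\Omega_P$ with entries in $\F$, and every $B\in\F^{n\times n}$, there
  are $E_1,N\in\F^P$ such that the rational matrix function
  \[
    A(\tau)=(B+E_1+N/\tau)^{-1}
  \]
  is defined at $\tau=0$ and has $A(0)=UZV^T$.
\end{lemma}
\begin{proof}
  For $U$ and $V$ of rank $r$, consider the linear map
  $\psi_{U,V}(E)=(EU,\,V^TE)$ on the matrices supported on $P$. Its image lies
  in the space
  \begin{equation}\label{eq:target}
    \{(X,Y):V^TX=YU\},
  \end{equation}
  which has dimension $2nr-r^2$. We claim that for $(U,V)$ in a nonempty open
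  set, $\psi_{U,V}$ maps onto \eqref{eq:target} and its kernel contains a
  matrix of rank $n-r$.

  We first find one such pair over $\Fbar$. Let $N_0$ be block diagonal, with
  the matrices of Lemma~\ref{lem:solid} in the blocks $I_s\times J_s$. It has
  rank $n-r$. Let column $s$ of $U_0$ be the right kernel vector of block
  $s$, supported on $J_s$. Let column $s$ of $V_0$ be its left kernel vector,
  supported on $I_s$. Then $N_0$ is in the kernel of $\psi_{U_0,V_0}$.

  The block $I_s\times J_u$ of $E$ affects only the entries
  $I_s\times\{u\}$ of $EU_0$ and the entries $\{s\}\times J_u$ of $V_0^TE$.
  So $\psi_{U_0,V_0}$ is a direct sum of $r^2$ maps, one for each block. As
  the kernel vectors have no zero entries, each summand is the incidence
  matrix of the bipartite graph of its block, with rows and columns
  rescaled. That graph is connected, so the summand has rank
  $\#I_s+\#J_u-1$. These ranks add up to $2nr-r^2$, as required.

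  Fix a minor of $\psi$ of order $2nr-r^2$ that is nonzero at $(U_0,V_0)$.
  Wherever it is nonzero and $U,V$ have rank $r$, the map is onto
  \eqref{eq:target}. On this open set, Cramer's rule gives an element of the
  kernel that depends regularly on $(U,V)$ and equals $N_0$ at $(U_0,V_0)$.
  Its rank is at least $n-r$ on a smaller open set, and is never larger since
  it annihilates $U$. This proves the claim. Let $\Omega_P$ consist of these
  pairs together with all invertible $Z$.

  Now take a triple in $\Omega_P$ over $\F$. The kernel of $\psi_{U,V}$ is
  defined over the infinite field $\F$, so it contains some $N\in\F^P$ of
  rank $n-r$. Since $\psi_{U,V}$ is onto \eqref{eq:target}, the map
  $E\mapsto V^TEU$ takes $\F^P$ onto $\F^{r\times r}$. Choose $E_1\in\F^P$
  with $V^T(B+E_1)U=Z^{-1}$.

  Extend $U$ and $V$ to invertible matrices $\hat U=[U'\ U]$ and
  $\hat V=[V'\ V]$. Then $\hat V^TN\hat U=\diag(N',0)$ with $N'$ invertible.
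  For some constant matrices $G_{ij}$,
  \[
    \hat V^T(B+E_1+N/\tau)\,\hat U=
    \begin{pmatrix}\tau^{-1}I&0\\0&I\end{pmatrix}
    \begin{pmatrix}N'+\tau G_{11}&\tau G_{12}\\G_{21}&Z^{-1}\end{pmatrix}.
  \]
  At $\tau=0$ the last factor is block lower triangular and invertible. So
  the inverse of the product is defined at $\tau=0$, with value
  $\diag(0,Z)$. Therefore $A(0)=\hat U\diag(0,Z)\hat V^T=UZV^T$.
\end{proof}

\section{Locating an error in an inverse}\label{sec:locate}

\subsection{Cheap tests on low-rank matrices}

The following lemma is due to \citet{And22} in characteristic zero. We
include a short version of the proof, which fixes the constants and also
covers large characteristic.

\begin{lemma}\label{lem:andrews}
  Let $f$ be a nonzero polynomial in the entries of an $n\times n$ matrix,
  computed with $s$ multiplications and no divisions. Assume that the
  characteristic is zero or larger than $\deg f$. If $f$ vanishes on all
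  matrices over $\Fbar$ of rank at most $r$, then $6s\ge\floor{r/3}^\omega$.
\end{lemma}
\begin{proof}
  In the projective space of polynomials of degree at most $\deg f$, take
  the closure of the set of all $f(GWH)$, where $W$ is the variable matrix
  and $G,H$ are invertible. All its members vanish on matrices of rank at
  most $r$. By Borel's theorem, one member $g$ is merely rescaled by
  $W\mapsto GWH$ when $G$ is lower triangular and $H$ is upper triangular.

  The scale factor is a character, so it is trivial for unit triangular $G$
  and $H$. The products $GH$ are dense, so $g(I)\ne0$, and we normalize
  $g(I)=1$. It follows that if $W$ has an LDU factorization with pivots
  $d_i$, then $g(W)=\prod_id_i^{\,e_i}$ for fixed integers
  $0\le e_i\le\deg f$. Since $g$ vanishes on diagonal matrices of rank at
  most $r$, more than $r$ of the $e_i$ are positive. These are nonzero in
  $\F$.

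  Let $m=\floor{r/3}$ and choose $3m$ indices with $e_i>0$. Let $W$ be the
  identity matrix with its principal submatrix on those indices replaced by
  \[
    \begin{pmatrix}I&X&0\\0&I&Y\\Z&0&I\end{pmatrix},
  \]
  where $X,Y,Z$ are $m\times m$ matrices of indeterminates. The first $2m$
  pivots of this submatrix are 1, and the Schur complement is $I+ZXY$. Its
  $j$th pivot is $1+(ZXY)_{jj}$ plus terms of degree at least six. So the
  trilinear part of $g(W)$ is $\sum_je'_j\,(ZXY)_{jj}$ with all $e'_j$
  nonzero. After rescaling the rows of $Z$, this is the matrix
  multiplication tensor $\tr(ZXY)$.

  By Lemma~\ref{lem:trunc}(iii), the trilinear part of every $f(GWH)$ has
  tensor rank at most $6s$. Taking this part is a linear operation, so that
  of $g(W)$ has border rank at most $6s$. Now apply Fact~\ref{fact:mu}(iii).
\end{proof}

To apply the lemma to a tree of depth $T$, treat its inputs as
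indeterminates. Give each value a numerator and a denominator by the usual
rules for fractions, without cancelling. End a path when it divides by a
value whose numerator is the zero polynomial. We call the nonzero numerators
the \emph{guards} of the tree. Each guard has degree at most $2^T$, and is
computed with at most $3T$ multiplications and no divisions. Each
denominator is a product of earlier guards.

A tree with zero tests only has a \emph{generic path}. It takes the zero
branch exactly when the tested numerator is the zero polynomial. Any input at
which no guard on this path vanishes follows it. With sign tests, two inputs
at which all guards have the same signs follow the same path.

\subsection{Random errors}

\begin{theorem}\label{thm:random}
  Let $\F$ have characteristic zero or larger than $2^{n^3}$, and let
  $S\subseteq\F\setminus\{0\}$ be finite with $\#S\ge2^{n^3}$. Choose $A$
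  uniformly among the invertible matrices with entries in $S$. Given a
  pattern $P$, choose the entries of $E$ at $P$ independently and uniformly
  from $S$, let the others be zero, and put $B=A^{-1}-E$. Run on $(A,B)$ an
  algebraic algorithm with $T$ steps and zero tests only.
  \begin{enumerate}[label=(\roman*)]
  \item If $P$ is $r$-braced and $18T<\floor{r/3}^\omega$, then the algorithm
    follows its generic path with probability at least $1-n^{-2}$.
  \item Let $P$ contain each position independently with probability $p$,
    and let $18T<\floor{pn/(51\ln n)}^\omega$. Then the algorithm follows its
    generic path with probability at least $1-2n^{-2}$. It names a wrong
    entry of $B$ with probability at most $p+2n^{-2}$, and a correct entry
    with probability at most $1-p+2n^{-2}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For (i), fix a tree and a guard $f(A,B)$ on its generic path. Since
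  $r\le n/2$ and $\omega\le3$, we have $T<n^3/1000$. So the condition on the
  characteristic in Lemma~\ref{lem:andrews} holds. Choose $B_0$ over $\Fbar$
  such that $f(\cdot,B_0)$ is not the zero polynomial. As
  $6\cdot3T<\floor{r/3}^\omega$, the lemma shows that $f(UZV^T,B_0)$ is a
  nonzero polynomial in $(U,Z,V)$.

  Apply Lemma~\ref{lem:limit} over $\Fbar$, at a triple in $\Omega_P$ where
  this polynomial does not vanish. Then $f(A(\tau),B_0)$ is nonzero at
  $\tau=0$, and hence for all but finitely many $\tau$. For such $\tau\ne0$
  we have $B_0=A(\tau)^{-1}-(E_1+N/\tau)$. Therefore
  \[
    (\det A)^{\deg f}\,f(A,\,A^{-1}-E)
  \]
  is a nonzero polynomial in $A$ and the entries of $E$ at $P$. Its degree is
  at most $(n+1)2^T$.

  The generic path has at most $T$ guards, and a uniform matrix over $S$ is
  invertible with probability at least $1/2$. By the Schwartz--Zippel lemma,
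  some guard vanishes at the input with probability at most
  $2T(n+1)2^T/\#S\le n^{-2}$.

  For (ii), take $m$ and $r$ from Lemma~\ref{lem:random}. Since
  $m\le17(\ln n)/p$, we have $\floor{r/3}\ge\floor{pn/(51\ln n)}\ge1$. That
  lemma and part (i) give the first claim. The position named at the end of
  the generic path depends only on the choice of the tree. It is therefore
  independent of $P$, and belongs to $P$ with probability $p$.
\end{proof}

Part (i) holds even for an algorithm designed for the pattern $P$, and in
that form it is nearly tight. Suppose some row of $P$ has $d<n$ positions.
The same row of $I-BA=EA$ is then a combination of $d$ known rows of $A$.
This makes a determinant of order $d+1$ vanish that does not vanish for
generic $B$. It can be tested in $O(nd+d^{\omega+\eta})$ steps, and for a
random pattern we may take $d=O(pn)$.

\subsection{Worst-case errors and sign tests}

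\begin{theorem}\label{thm:worst}
  Let $\F$ have characteristic zero, and allow sign tests if $\F=\RR$. Fix
  $B\in\F^{n\times n}$, a number $\delta>0$, and an algebraic algorithm with
  $T$ steps, where $18T<\floor{r/3}^\omega$. Then there are invertible
  matrices $A_P$, one for each $r$-braced pattern $P$, such that
  $\supp(A_P^{-1}-B)=P$ and, with probability at least $1-\delta$, the
  algorithm follows the same path on all the inputs $(A_P,B)$.
\end{theorem}
\begin{proof}
  Choose finitely many trees of total probability at least $1-\delta$. Treat
  the entries of $B$ as constants, and collect the guards on all paths of
  these trees. They are finitely many polynomials in $A$. By
  Lemma~\ref{lem:andrews}, each stays nonzero under the substitution
  $A=UZV^T$. There are also only finitely many patterns. So some triple over
  $\F$ lies in every $\Omega_P$ and makes every guard nonzero at
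  $A_0=UZV^T$.

  For each $P$, take the curve $A(\tau)$ of Lemma~\ref{lem:limit} through
  $A_0$. For all but finitely many $\tau\ne0$, the matrix $E=E_1+N/\tau$
  makes $B+E$ invertible and every guard nonzero at $(B+E)^{-1}$. Over $\RR$,
  take $\tau$ so small that every guard also has the same sign there as at
  $A_0$. These conditions on $E\in\F^P$ are open, in the Zariski topology or
  over $\RR$ in the Euclidean one. So they can be met with $\supp E=P$.
  Put $A_P=(B+E)^{-1}$. In each chosen tree, all these inputs follow the
  same path.
\end{proof}

\begin{cor}\label{cor:locate}
  Let $\F$ have characteristic zero, allow sign tests if $\F=\RR$, and fix
  any $B\in\F^{n\times n}$, for instance $B=0$. An algebraic algorithm needs
  $\Omega((n/\log n)^\omega)$ steps to do either of the following with
  probability at least $2/3$ for every invertible $A$ with $A^{-1}\ne B$:
  \begin{enumerate}[label=(\roman*),nosep]
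  \item name a position at which $A^{-1}$ and $B$ differ;
  \item name an integer within a fixed factor $\gamma\ge1$ of the number of
    such positions.
  \end{enumerate}
\end{cor}
\begin{proof}
  Let $n$ be large. For a constant $p$, take $r=\Theta(n/\log n)$ from
  Lemma~\ref{lem:random}. Suppose that $18T<\floor{r/3}^\omega$, and apply
  Theorem~\ref{thm:worst} with $\delta=1/10$.

  For (i), let $p=1/2$ and draw $P$ at random. The probability that $P$ is
  $r$-braced and the algorithm succeeds on $A_P$ is at least
  $\frac23(1-n^{-2})$. But outside an event of probability $\delta$, the
  position it names does not depend on $P$. So the same probability is at
  most $1/2+\delta$, a contradiction.

  For (ii), let $p=1/(4\gamma^2)$. By Lemma~\ref{lem:random} and Markov's
  inequality, some $r$-braced pattern has at most $n^2/(2\gamma^2)$
  positions. The full pattern is also $r$-braced. No answer is valid for
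  both, so the two success probabilities add up to at most
  $1+\delta<4/3$.
\end{proof}

\end{document}
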